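# Uniform convergence rates and an eigenvalue threshold for principal component truncation in functional/longitudinal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** From sparse functional data, the local-linear smoother recovers a twice differentiable covariance function at the two-dimensional uniform rate $(\log n/n)^{1/3}$. Li and Hsing (2010) asked whether truncating its spectral decomposition gives a faster rate. We show that, for covariances with bounded eigenfunctions and eigenvalues $O(j^{-a})$, the answer changes at $a=6$. If $a>6$ and moments of some order above $20/3$ exist, the truncated smoother has the almost sure uniform rate $(\log n/n)^{2(a-1)/(5a)}$, which is minimax up to logarithms. If $a<6$, no estimator improves on the two-dimensional rate over this class. The upper bound needs no eigengap. For Hölder smoothness $\beta\ge2$ and $m$ observations per curve, under exponential tails and a fourth moment condition, we determine the minimax uniform rate up to logarithms. When $a>2\beta+2$ it has two phase transitions, at $m\approx n^{1/(a-2)}$ and at $m\approx n^{1/(2\beta)}$.

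*Key words and phrases.* Almost sure convergence, covariance function, functional data analysis, information percolation, minimax rate, principal components.

## 1. Introduction

Functional principal component analysis (FPCA) of longitudinal data usually proceeds in two steps. Products of observations from the same curve are smoothed into a surface $\widehat R$, and only the leading terms
$$\widetilde R(s,t)=\sum_{j\le J_n}\widehat\omega_j\widehat\psi_j(s)\widehat\psi_j(t)$$
of its spectral decomposition are retained; see Yao, Müller and Wang (2005).

The first step is well understood [Hall, Müller and Wang (2006), Li and Hsing (2010), Zhang and Wang (2016)]. For sparse data and a twice differentiable covariance $R$, Li and Hsing obtained the uniform rate $(\log n/n)^{1/3}$ for $\widehat R$. For each fixed eigenfunction they obtained the one-dimensional rate $(\log n/n)^{2/5}$. In their Section 3.3 they asked whether some $J_n\to\infty$ makes $\widetilde R$ converge faster than $\widehat R$. They left the question open for lack of control over a growing number of components.

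Such control has since been obtained in several forms. Zhou, Wei and Yao (2025) bounded the errors of eigenfunctions with diverging index, Yan and Yao (2026) found their minimax $L^2$ rates, and Cai, Li and Hu (2026) gave joint Gaussian approximations. These results require separated eigenvalues and additional regularity of the eigenfunctions or sample paths. Nearly one-dimensional rates for $R$ itself are known in $L^2$ under tensor product smoothness [Cai and Yuan (2010)], and in the uniform norm when all curves share a grid [Berger and Holzmann (2024)]. For random matrices, entrywise bounds on truncated expansions were given by Abbe, Fan, Wang and Zhong (2020) at low rank and by Tang and Cape (2025) at an eigengap; Modell (2024) studied kernel matrices without noise. To our knowledge, none of this work determines when truncation improves the uniform rate, or what the best rate then is.

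We answer both questions for covariances with bounded eigenfunctions and eigenvalues $O(j^{-a})$. With bandwidth $h$, a count of parameters suggests an error of order $J^{1-a}+h^2+\{J/(nh)\}^{1/2}$, and hence a gain whenever $a>3$. This is not what happens. Truncation gives a gain when $a>6$, and for $a<6$ no estimator does. For smoothness $\beta\ge2$ the threshold is $2\beta+2$. Above it, a new regime opens between sparse and dense sampling, in which the whole surface is estimable at the one-dimensional rate.

Section 2 describes the model and the estimators. Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Model and methodology

Let $X$ be a process on $[0,1]$ with mean $\mu$ and covariance
$$R(s,t)=\sum_j\omega_j\psi_j(s)\psi_j(t),\qquad \omega_1\ge\omega_2\ge\cdots,$$
where the sum runs over the positive eigenvalues. We observe
$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad 1\le i\le n,\quad 1\le j\le m_i,$$
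together with the $T_{ij}$. The $X_i$ are copies of $X$, the $T_{ij}$ have density $f$, and the $U_{ij}$ are copies of an error $U$ with mean zero and variance $\sigma^2$. All are independent, and $\mu$, $f$ and $\sigma^2$ are unknown. We write $\|\cdot\|$ for the $L^2$ norm of a function and the operator norm of a kernel, and $\|\cdot\|_\infty$ for the uniform norm.

We first recall the estimator of Li and Hsing. Put $K_h=K(\cdot/h)/h$ and $N_i=m_i(m_i-1)$. Let $\widehat\mu(t)$ and $\widehat H(s,t)$ be the intercepts that minimize, respectively,
$$\sum_i\frac1{m_i}\sum_j\{Y_{ij}-b_0-b_1(T_{ij}-t)\}^2K_h(T_{ij}-t)$$
and
$$\sum_i\frac1{N_i}\sum_{j\ne k}\{Y_{ij}Y_{ik}-b_0-b_1(T_{ij}-s)-b_2(T_{ik}-t)\}^2K_h(T_{ij}-s)K_h(T_{ik}-t).$$
Thus $\widehat H$ estimates $H=R+\mu\otimes\mu$. Let $(\widehat\omega_j,\widehat\psi_j)$ be the eigenpairs of $\widehat R=\widehat H-\widehat\mu\otimes\widehat\mu$. For $\lambda>0$ define
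$$\widetilde R_\lambda(s,t)=\sum_{\widehat\omega_j>\lambda}\widehat\omega_j\widehat\psi_j(s)\widehat\psi_j(t).\tag{2.1}$$

When $m_i=m$ may grow with $n$, we use a variant that selects the components at a fine resolution $h$ and refits them at a coarser resolution $g$. Let $h\le g$ be powers of two. Let $\mathcal S_h$ consist of the functions that are polynomials of degree less than $\beta$ on each dyadic cell of length $h$. Split the curves into three groups, numbered $0,1,2$, of size $n'=\lfloor n/3\rfloor$.

From group 0, define $k_t\in\mathcal S_g$ and a mean estimator by
$$\frac1{n'm}\sum_{i,j}k_t(T_{ij})u(T_{ij})=u(t)\quad(u\in\mathcal S_g),\qquad \check\mu(t)=\frac1{n'm}\sum_{i,j}k_t(T_{ij})Y_{ij}.$$
With $Y^*_{ij}=Y_{ij}-\check\mu(T_{ij})$, define for $r=1,2$
$$\widehat\theta_r(u,u')=\frac1{n'm(m-1)}\sum_{i\in\text{group }r}\ \sum_{j\ne k}u(T_{ij})u'(T_{ik})Y^*_{ij}Y^*_{ik}.$$
Let $\phi_1,\dots,\phi_J$ be the orthonormal eigenfunctions of the form $\widehat\theta_1$ on $\mathcal S_h$ whose eigenvalues exceed $\lambda$. Put $\widehat\Gamma=(\widehat\theta_2(\phi_j,\phi_l))_{j,l}$ and $\widehat r_t=(\widehat\theta_2(\phi_j,k_t))_j$, and define
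$$\check R_\lambda(s,t)=\widehat r_s^{\,T}(\widehat\Gamma+\lambda I)^{-1}\widehat r_t.\tag{2.2}$$
This is a regularized Nyström formula [Williams and Seeger (2001)]. An estimator is set to zero if a matrix that it inverts is singular.

## 3. Asymptotic theory

The upper bounds are expressed through
$$\Lambda(\lambda)=\sup_{t\in[0,1]}\sum_j\min(\omega_j,\lambda)\psi_j^2(t).$$
Up to a factor of two, $\Lambda(\lambda)/\lambda$ is the maximal degrees of freedom used in kernel learning [Bach (2013)].

Fix $\beta\ge2$ and $L\ge3$. Each result uses some of the following conditions.

- **(C1)** $L^{-1}\le f\le L$.
- **(C2)** $K$ is a symmetric Lipschitz density on $\mathbb R$, supported on $[-1,1]$.
- **(C3)** $\mu$ and $R$ have $\beta$-Hölder norm at most $L$. For $\beta=2$, this means that the functions and their first derivatives are bounded and Lipschitz.
- **(C4)** $\sup_t\mathbb E|X(t)|^p\le L$ and $\mathbb E|U|^p\le L$ for some $p>20/3$.
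- **(C5)** $\sup_t\mathbb Ee^{|X(t)|/L}\le2$, $\mathbb Ee^{|U|/L}\le2$, and $\mathbb E\langle u,X-\mu\rangle^4\le L\langle u,Ru\rangle^2$ for all $u\in L^2$.
- **(C6)** For a given $a>1$ and some choice of eigenfunctions, $\omega_j\le Lj^{-a}$ and $\|\psi_j\|_\infty\le L$ for all $j$.

Constants depend only on the fixed quantities in the hypotheses, and not otherwise on $R$ or $\lambda$.

### 3.1. Convergence rates for sparse data

**Theorem 3.1.** *Assume (C1)–(C4) with $\beta=2$, and $2\le m_i\le\bar m$ for a fixed $\bar m$. Let $h\asymp(\log n/n)^{1/5}$. There are constants $C_0$ and $C$ such that, almost surely for all large $n$,*
$$\|\widetilde R_\lambda-R\|_\infty\le C\Lambda(\lambda)\qquad\text{for all }\lambda\ge C_0h^2.\tag{3.1}$$
*The probability of (3.1) tends to one uniformly over the models satisfying these conditions.*

Under (C6), $\Lambda(\lambda)\le L^2\sum_j\min(Lj^{-a},\lambda)\le C\lambda^{1-1/a}$. The same computation gives the other cases below.

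**Corollary 3.2.** *In Theorem 3.1, take $\lambda=C_0h^2$. Then $\|\widetilde R_\lambda-R\|_\infty$ is almost surely*

- *(a) $O\{(\log n/n)^{2(a-1)/(5a)}\}$ under (C6);*
- *(b) $O\{(\log n/n)^{2/5}\log n\}$ if the $\psi_j$ are uniformly bounded and the $\omega_j$ decay exponentially;*
- *(c) $O\{(\log n/n)^{2/5}\}$ if $R$ has finite rank.*

#### Discussion

1. The rate in (a) is faster than $(\log n/n)^{1/3}$ exactly when $a>6$. One rule for $J_n$ serves in all three cases, with no knowledge of the spectrum. Since (3.1) is simultaneous in $\lambda$, the threshold may also depend on the data.

2. The estimator is the one that Li and Hsing proposed, with no sample splitting. At this bandwidth their moment condition implies (C4). We take $K$ to be Lipschitz, where they allow bounded variation.

3. Eigenvalues may be repeated or arbitrarily close, so a retained $\widehat\psi_j$ need not be near $\psi_j$. The proof therefore treats the retained space as a whole. It uses the leave-one-out idea of Abbe et al. (2020), but compares spectral projections at two different thresholds, which removes the need for a gap.

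### 3.2. Convergence rates from sparse to dense data

From now on, assume that
$$m_i=m,\qquad 2\le m\le(n/\log n)^{1/(2\beta)},\qquad N=nm^2.\tag{3.2}$$
Larger $m$ is covered in Corollary 3.5.

**Theorem 3.3.** *Assume (C1), (C3), (C5) and (3.2). Let $h$ and $g$ be the largest powers of two not exceeding $(\log n/N)^{1/(2\beta+1)}$ and $\{\log n/(nm)\}^{1/(2\beta+1)}$. There are constants $C_0$ and $C$ such that, for large $n$ and each $\lambda\ge C_0h^\beta$, the following hold with probability at least $1-n^{-2}$.*

- *(a) $\|\check R_\lambda-R\|_\infty\le C\{\Lambda(\lambda)+\lambda+g^\beta\}$.*
- *(b) If $k'_t$ is defined like $k_t$ with a dyadic mesh $g'\ge g$ of order $(\log n/N)^{1/(2\beta+2)}$, then*
$$\sup_{s,t}|\widehat\theta_2(k'_s,k'_t)-R(s,t)|\le C(\log n/N)^{\beta/(2\beta+2)}.$$

Part (b) is the familiar two-dimensional rate, included for comparison. Under (C6) and with $\lambda=C_0h^\beta$, part (a) gives the rate
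$$\Big(\frac{\log n}{nm^2}\Big)^{\kappa}+\Big(\frac{\log n}{nm}\Big)^{\beta/(2\beta+1)},\qquad \kappa=\frac{\beta}{2\beta+1}\cdot\frac{a-1}{a}.\tag{3.3}$$

### 3.3. Lower bounds and phase transitions

Let $\mathcal M$ be the class of models satisfying (C1), (C3), (C5) and (C6), with $L$ larger than a constant depending on $\beta$. Below, $\bar R_n$ is an arbitrary sequence of estimators.

**Theorem 3.4.** *Assume (3.2). There is $c>0$ with the following properties.*

*(a) If $a<2\beta+2$, then for all large $n$*
$$\sup_{\mathcal M}\mathbb P\big\{\|\bar R_n-R\|_\infty\ge c(\log n/N)^{\beta/(2\beta+2)}\big\}\ge1/20.\tag{3.4}$$
*Moreover, for each sequence $\bar R_n$ there is one model in $\mathcal M$, not depending on $n$, under which the event in (3.4) occurs infinitely often with probability at least $1/20$.*

*(b) If $a\ge2\beta+2$, then for all large $n$*
$$\sup_{\mathcal M}\mathbb P\big[\|\bar R_n-R\|_\infty\ge c\{N^{-\kappa}(\log n)^{-4}+(nm)^{-\beta/(2\beta+1)}\}\big]\ge1/20.\tag{3.5}$$

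*Both parts hold even if it is known that $f=1$, $\mu=0$, $X$ is Gaussian and $U\sim N(0,1)$.*

**Corollary 3.5.** *The minimax rate in probability for $\|\bar R_n-R\|_\infty$ over $\mathcal M$ is as follows.*

*(a) If $a<2\beta+2$ and (3.2) holds, it is $(\log n/N)^{\beta/(2\beta+2)}$.*

*(b) If $a\ge2\beta+2$, then for all $m\ge2$ it is, up to powers of $\log n$,*
$$\begin{cases}(nm^2)^{-\kappa},& m\le n^{1/(a-2)},\\[2pt] (nm)^{-\beta/(2\beta+1)},& n^{1/(a-2)}\le m\le n^{1/(2\beta)},\\[2pt] n^{-1/2},& m\ge n^{1/(2\beta)}.\end{cases}$$

Within (3.2), this follows by comparing the two theorems. For larger $m$, discarding observations gives the upper bound $(\log n/n)^{1/2}$. Constant Gaussian curves with variances $1$ and $1+n^{-1/2}$ give the lower bound $n^{-1/2}$.

#### Discussion

1. For $\beta=2$ and bounded $m$, the estimator (2.1) is minimax up to logarithms when $a\ge6$. When $a<6$, no choice of bandwidths and $J_n$, data-driven or not, gives $o\{(\log n/n)^{1/3}\}$ almost surely for every model in the class. We do not determine the exact power of $\log n$ when $a\ge2\beta+2$. In particular, a logarithmic gain at the threshold itself is not excluded.

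2. The second transition in Corollary 3.5(b) is the known boundary of dense sampling. The first does not involve the smoothness. The two coincide at $a=2\beta+2$.

3. The lower bound reflects how a spectral method gains. It infers $R(s,t)$ indirectly, from the covariances of $X(s)$ and $X(t)$ with the rest of the curve. In our construction all indirect evidence passes through about $\log n$ weak, oscillating components, and it dies out on the way. To show this we adapt the information-percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) to Gaussian vectors of growing length.

## 4. Proofs

A bound holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any fixed power of $1/n$ by enlarging its constant. Polynomially many such bounds then hold together.

We use Bernstein's inequality in the following form. Let $Z_1,\dots,Z_n$ be independent self-adjoint Hilbert–Schmidt operators, or scalars, with $\|Z_i\|\le b$, $\|\mathbb EZ_i^2\|\le v$ and $\operatorname{tr}\mathbb EZ_i^2\le nv$. Then w.h.p.
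$$\Big\|\frac1n\sum_i(Z_i-\mathbb EZ_i)\Big\|\le C\Big\{\Big(\frac{v\log n}n\Big)^{1/2}+\frac{b\log n}n\Big\}.\tag{4.1}$$
This follows from Theorem 7.3.1 of Tropp (2015) by finite-rank approximation.

For a kernel $A$, write $A_t=A(t,\cdot)$. Abbreviate $\Lambda(\lambda)$ to $\Lambda$, and put $S_t=\sum_{\omega_j>\lambda}\psi_j(t)\psi_j$. Mercer's theorem gives
$$\begin{gathered}\lambda\|S_t\|^2\le\Lambda,\qquad \|R_t-RS_t\|^2\le\lambda\Lambda,\\ |R(s,t)-\langle S_s,RS_t\rangle|\le\Lambda,\qquad \operatorname{var}\{X(t)-\langle S_t,X\rangle\}\le\Lambda.\end{gathered}\tag{4.2}$$
Integrating over $t$ in the definition of $\Lambda$ gives
$$\#\{j:\omega_j\ge c\lambda\}\le\Lambda/(c\lambda),\qquad 0<c\le1.\tag{4.3}$$

### 4.1. Proof of Theorem 3.1

Let $E=\widehat R-R$. Let $P$ be the projection onto the span of the $\widehat\psi_j$ with $\widehat\omega_j>\lambda$, and put $q=\sup_t\|PE_t\|$.

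**Lemma 1.** *If $\|E\|\le\lambda$, then*
$$\sup_t\|P_t\|\le3(\Lambda/\lambda)^{1/2}+q/\lambda,\qquad \|\widetilde R_\lambda-R\|_\infty\le C(\Lambda+q^2/\lambda).$$

*Proof.* Let $G=\sum_{\widehat\omega_j>\lambda}\widehat\omega_j^{-1}\widehat\psi_j\otimes\widehat\psi_j$, so that $G=PGP$ and $\|G\|\le1/\lambda$. Write
$$\widehat R_t=\widehat RS_t+z_t,\qquad z_t=(R_t-RS_t)+E_t-ES_t.$$
By (4.2), $\|Pz_t\|\le q+2(\lambda\Lambda)^{1/2}$. The first claim follows from $P_t=G\widehat R_t=PS_t+Gz_t$. Next,
$$\widetilde R_\lambda(s,t)=\langle\widehat R_s,G\widehat R_t\rangle=\langle S_s,\widehat RPS_t\rangle+\langle S_s,Pz_t\rangle+\langle Pz_s,S_t\rangle+\langle z_s,Gz_t\rangle.$$
The discarded eigenvalues of $\widehat R$ lie in $[-\lambda,\lambda]$, so $\|\widehat RP-R\|\le2\lambda$. By (4.2), the first term on the right is within $3\Lambda$ of $R(s,t)$. The others are at most $C(\Lambda+q^2/\lambda)$ in absolute value. ∎

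In this subsection $\log n/n\asymp h^5$. We replace $Y_{ij}$ by $Y_{ij}1(|Y_{ij}|\le h^{-3/4})$. This changes the data with probability at most $Cnh^{3p/4}\to0$. Almost surely it changes them for only finitely many $n$, because $\max_{i\le n,j}|Y_{ij}|=o(n^{1/p})$ almost surely and $1/p<3/20$. Given the times, it changes the means of $Y_{ij}$ and $Y_{ij}Y_{ik}$ by $O(h^{3(p-2)/4})=O(h^2)$.

For fixed $t$, let $\Pi$ be multiplication by the indicator of $[t-2h,t+2h]$, and let $\bar\Pi=I-\Pi$.

**Lemma 2.** *W.h.p., $\|E\|\le Ch^2$, $\|E\|_\infty\le Ch^{3/2}$, and $E$ is Lipschitz with constant $n^C$. For each $t$ there is a random symmetric kernel $E^\circ$ such that w.h.p.*
$$\|\bar\Pi E\bar\Pi-E^\circ\|\le Ch^{5/2},\qquad |\langle E_t,\phi\rangle|\le Ch^2,\tag{4.4}$$
*the latter for each of the $n$ leading eigenfunctions $\phi$ of $R+E^\circ$.*

*Proof.* We first linearize. Put
$$x_{ijk}=\Big(1,\frac{T_{ij}-s}h,\frac{T_{ik}-t}h\Big)^T,\qquad K_{ijk}=N_i^{-1}K_h(T_{ij}-s)K_h(T_{ik}-t).$$
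Let $\varepsilon_{ijk}$ be $Y_{ij}Y_{ik}$ minus the linear Taylor polynomial of $H$ at $(s,t)$, evaluated at $(T_{ij},T_{ik})$. Then $\widehat H-H=e_1^T\widehat{\mathbf M}^{-1}\widehat{\mathbf r}$, where
$$\widehat{\mathbf M}=\frac1n\sum_i\sum_{j\ne k}K_{ijk}x_{ijk}x_{ijk}^T,\qquad \widehat{\mathbf r}=\frac1n\sum_i\sum_{j\ne k}K_{ijk}x_{ijk}\varepsilon_{ijk}.$$
At least one quadrant of the smoothing window lies in $[0,1]^2$. Hence $\mathbf M=\mathbb E\widehat{\mathbf M}$ has a uniformly bounded inverse.

Each summand above is $O(h^{-7/2})$ and has second moment $O(h^{-2})$, and those of $\widehat{\mathbf r}$ have mean $O(h^2)$. All are Lipschitz in $(s,t)$ with constant $n^C$. Applying (4.1) on a polynomially fine grid, we find that $\widehat{\mathbf M}-\mathbf M$ and $\widehat{\mathbf r}$ are uniformly $O(h^{3/2})$ w.h.p. Thus
$$\widehat H-H=e_1^T\mathbf M^{-1}\widehat{\mathbf r}+O(h^3).$$
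The same argument in one dimension gives $\widehat\mu-\mu=n^{-1}\sum_{i,j}w_{ij}+O(h^4)=O(h^2)$, where $w_{ij}$ is the analogous linearized contribution of observation $(i,j)$. This proves the uniform and Lipschitz bounds on $E$.

Define $W_{ijk}=e_1^T\mathbf M^{-1}K_{ijk}x_{ijk}\varepsilon_{ijk}$ for $j,k\ge1$, and $W_{ij0}(s,t)=W_{i0j}(t,s)=-w_{ij}(s)\mu(t)$. Then, uniformly,
$$E=\frac1n\sum_iW_i+O(h^3),\qquad W_i=\sum_{0\le j\ne k\le m_i}W_{ijk},\tag{4.5}$$
and $W_i$ is symmetric. Put $\chi_{ij}(s)=h^{-1}1(|T_{ij}-s|\le h)$, $\chi_{i0}=1$ and $y_i=1+\max_jY_{ij}^2$. The term $W_{ijk}$ depends only on observations $j$ and $k$, and
$$\|\mathbb EW_{ijk}\|_\infty\le Ch^2,\qquad |W_{ijk}(s,t)|\le Cy_i\chi_{ij}(s)\chi_{ik}(t).\tag{4.6}$$
Here $y_i\le Ch^{-3/2}$, and $y_i^2$ has bounded conditional mean given the times. Also $\|\chi_{ij}\|^2\le2/h$ and $\mathbb E\langle\chi_{ik},|u|\rangle^2\le C\|u\|^2$. It follows that
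$$\|W_{ijk}\|\le Ch^{-5/2},\qquad \mathbb E\|W_{ijk}u\|^2\le Ch^{-1}\|u\|^2,\qquad \mathbb E\iint W_{ijk}^2\le Ch^{-2}.\tag{4.7}$$
Now (4.1) gives $\|E\|\le Ch^2$.

Fix $t$. Let $\mathcal I$ be the set of curves with an observation time within $h$ of $t$, and put
$$E^\circ=\frac1n\sum_{i\notin\mathcal I}\bar\Pi W_i\bar\Pi.$$
The kernel $\bar\Pi W_{ijk}\bar\Pi$ vanishes if one of its own observation times is within $h$ of $t$. In $1(i\in\mathcal I)\bar\Pi W_{ijk}\bar\Pi$, we may therefore replace $\{i\in\mathcal I\}$ by the event that some other time of curve $i$ is within $h$ of $t$. That event is independent of $W_{ijk}$ and has probability at most $Ch$. So every expectation bound in (4.6) and (4.7) gains a factor $h$. Applying (4.1) with $v=C$ and $b=Ch^{-5/2}$ proves the first bound in (4.4).

For the second, let $V_i=\sum_{j\ge1,\,k\ne j}W_{ijk}(t,\cdot)$, which vanishes for $i\notin\mathcal I$. The terms with $j=0$ contribute $-\mu(t)n^{-1}\sum_{i,k}w_{ik}=O(h^2)$ to (4.5). Hence
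$$E_t=\frac1n\sum_{i\in\mathcal I}V_i+O(h^2).$$
Condition on $\mathcal I$ and on the curves outside it. This fixes $\phi$, and $|\mathcal I|\le Cnh$ w.h.p. The variables $\langle V_i,\phi\rangle$, $i\in\mathcal I$, remain independent. Since $\mathbb P(i\in\mathcal I)\asymp h$, (4.6) shows that they have conditional mean $O(h)$, conditional second moment $O(h^{-2})$ and absolute value $O(h^{-3})$. The scalar Bernstein inequality gives
$$|\langle E_t,\phi\rangle|\le C\big[h^2+\{\log n/(nh)\}^{1/2}+h^{-3}\log n/n\big]\le Ch^2.\qquad∎$$

*Proof of Theorem 3.1.* Work on the event that Lemma 2 holds at every point of a polynomially fine grid. This event does not depend on $\lambda$. Take $C_0\ge1$ so large that $\|E\|$ and $\|E^\circ\|$ are at most $\lambda/4$. By Lemma 1 it suffices to show that $q\le C(\lambda\Lambda)^{1/2}$. This is trivial if $P=0$. Otherwise $\omega_1\ge3\lambda/4$, and so $\Lambda\ge3\lambda/4$.

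Fix a grid point $t$. Let $R^\circ=R+E^\circ$, and let $P^\circ$ be its spectral projection for $(\lambda/2,\infty)$. By Weyl's inequality and (4.3), $P^\circ$ has rank at most $4\Lambda/\lambda$, which is less than $n$. So (4.4) gives
$$\|P^\circ E_t\|\le Ch^2(\Lambda/\lambda)^{1/2}\le C(\lambda\Lambda)^{1/2}.$$

Next,
$$\widehat R-R^\circ=\Pi E+\bar\Pi E\Pi+(\bar\Pi E\bar\Pi-E^\circ).$$
Bounding by Hilbert–Schmidt norms, $\|\Pi EP\|\le2h^{1/2}q$ and $\|\Pi P\|\le2h^{1/2}\sup_s\|P_s\|$. Lemmas 1 and 2 then give
$$\|(\widehat R-R^\circ)P\|\le Ch^{1/2}\{q+(\lambda\Lambda)^{1/2}\}.$$
The operator $F=(I-P^\circ)P$ satisfies
$$F=R^\circ FG+(I-P^\circ)(\widehat R-R^\circ)PG.$$
Since $\|R^\circ(I-P^\circ)\|\le\lambda/2$ and $\|G\|\le1/\lambda$, we get $\|F\|\le2\|(\widehat R-R^\circ)P\|/\lambda$. Using $\|E_t\|\le Ch^{3/2}$,
$$\|PE_t\|\le\|P^\circ E_t\|+\|F\|\|E_t\|\le C(\lambda\Lambda)^{1/2}+(Ch^2/\lambda)q.$$
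The Lipschitz bound extends this to all $t$. If $C_0\ge2C$, taking the supremum gives $q\le2C(\lambda\Lambda)^{1/2}$. The almost sure statement follows from the Borel–Cantelli lemma. ∎

### 4.2. Proof of Theorem 3.3

By (3.2) and $\beta\ge2$,
$$h\le g\le\frac1m,\qquad \frac1h\le2n^{3/10},\qquad \frac{\log n}{Nh}\asymp h^{2\beta},\qquad \frac{\log n}{nmg}\asymp g^{2\beta}=o(h^\beta).\tag{4.8}$$
Call a curve *regular* if all its observations are at most $\log^2n$ in absolute value and no dyadic cell of length $g$ contains more than $\log n$ of its times. By (C5) and $mg\le1$, a curve is irregular with probability smaller than any power of $1/n$. When applying (4.1), we set the summands of irregular curves to zero. By the Cauchy–Schwarz inequality this changes their means negligibly.

Consider group 0. Let $k_t^0\in\mathcal S_g$ satisfy $\int k_t^0uf=u(t)$ for $u\in\mathcal S_g$. On each cell, the empirical Gram matrix of an orthonormal polynomial basis is w.h.p. within $Cg^\beta$ of its mean. So $k_t$ and $k_t^0$ are supported on the cell of $t$, with $|k_t^0|\le C/g$ and $|k_t-k_t^0|\le Cg^{\beta-1}$. For a basis function $u$, the average $m^{-1}\sum_ju(T_{ij})Y_{ij}$ has second moment at most $C/m$. On a regular curve it is at most $C\log^3n/(mg^{1/2})$ in absolute value. Hence (4.1) and Taylor's theorem give $\|\check\mu-\mu\|_\infty\le Cg^\beta$ w.h.p.

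Condition on group 0, assuming these bounds. Put $Z=X-\check\mu$ and
$$\theta(u,u')=\mathbb E\langle fu,Z\rangle\langle fu',Z\rangle,\qquad \nu^2(u)=\theta(u,u)+\|u\|^2/m.$$
Then $\theta$ is the mean of $\widehat\theta_r$, and
$$\theta(u,u)=\langle fu,Rfu\rangle+\langle fu,\mu-\check\mu\rangle^2,\qquad \theta(k_s,k_t)=R(s,t)+O(g^\beta).\tag{4.9}$$

**Lemma 3.** *For $r=1,2$ and fixed $u,u'\in\mathcal S_h$, w.h.p.*
$$|(\widehat\theta_r-\theta)(u,u')|\le C\nu(u)\nu(u')(\log n/n)^{1/2}.\tag{4.10}$$
*If $C_0$ is large, then with probability at least $1-n^{-3}$,*
$$|(\widehat\theta_r-\theta)(u,u)|\le\tfrac14\{\theta(u,u)+\lambda\|u\|^2\}\qquad\text{for all }u\in\mathcal S_h.\tag{4.11}$$

*Proof.* Let $\zeta(u,u')$ be the average over $j\ne k$ within one curve. Given $X$, the variables $u(T_j)Y_j^*$ are independent, with mean $A_u=\langle fu,Z\rangle$ and second moment $B_u=\int u^2(Z^2+\sigma^2)f$. Centering both factors of $\zeta$ gives
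$$\mathbb E\{\zeta^2(u,u')\mid X\}\le C(A_u^2+B_u/m)(A_{u'}^2+B_{u'}/m).$$
By (C5), $\mathbb EA_u^4\le C\theta^2(u,u)$ and $\mathbb EB_u^2\le C\|u\|^4$. Therefore $\mathbb E\zeta^2(u,u')\le C\nu^2(u)\nu^2(u')$.

On a regular curve, $\sum_ju^2(T_j)\le Ch^{-1}\|u\|^2\log n$, and so
$$|\zeta(u,u')|\le Ch^{-1}\nu(u)\nu(u')\log^5n.$$
Now (4.10) follows from (4.1) and (4.8).

In a $\nu$-orthonormal basis of $\mathcal S_h$, the form $\zeta$ is a symmetric matrix of order at most $C/h$. Thus (4.1) applies with $v=C/h$ and $b=Ch^{-1}\log^5n$. It bounds the left side of (4.11) by
$$C\nu^2(u)\{\log n/(nh)\}^{1/2}\le o(1)\theta(u,u)+Ch^\beta\|u\|^2.\qquad∎$$

Now condition also on group 1, assuming (4.11) for $r=1$. Let $\mathcal V$ be the span of $\phi_1,\dots,\phi_J$, and put $\bar\Lambda=\Lambda+\lambda$. Let $v_t$ minimize
$$\theta(k_t-v,k_t-v)+\lambda\|v\|^2$$
over $v\in\mathcal V$, and put $d_t=k_t-v_t$.

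**Lemma 4.** *We have $J\le C\Lambda/\lambda$ and $\theta(d_t,d_t)+\lambda\|v_t\|^2\le C\min(\bar\Lambda,\lambda/g,1)$.*

*Proof.* For $u\in\mathcal V$, (4.11) gives $\theta(u,u)\ge\frac35\lambda\|u\|^2$. By (4.8) and (4.9), $\langle fu,Rfu\rangle\ge\lambda\|fu\|^2/(2L^2)$. The min–max principle and (4.3) bound $J$. Similarly,
$$\theta(u,u)\le2\lambda\|u\|^2\qquad\text{for }u\in\mathcal S_h\text{ orthogonal to }\mathcal V.\tag{4.12}$$
The candidate $v=0$ gives the bound $C$. By (4.12), the projection of $k_t$ on $\mathcal V$ gives the bound $C\lambda/g$.

For the remaining bound, let $S^*=\int k_t(x)f(x)S_x\,dx$. Since $\int|k_t|f\le C$, Minkowski's inequality and (4.2) give
$$\lambda\|S^*\|^2\le C\Lambda,\qquad \operatorname{var}\langle fk_t-S^*,X\rangle\le C\Lambda.$$
Choose $u\in\mathcal S_h$ with $fu-S^*$ orthogonal to $\mathcal S_h$. Then $\|u\|\le L\|S^*\|$. Each $R_s$ is uniformly within $Ch^\beta$ of $\mathcal S_h$, so
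$$\operatorname{var}\langle fu-S^*,X\rangle\le Ch^\beta\|S^*\|^2\le C\Lambda.$$
Also $\langle f(k_t-u),\mu-\check\mu\rangle^2\le Cg^{2\beta}(1+\Lambda/\lambda)\le C\bar\Lambda$. Thus $\theta(k_t-u,k_t-u)\le C\bar\Lambda$. By (4.12), the projection of $u$ on $\mathcal V$ is a candidate with value at most $C\bar\Lambda$. ∎

*Proof of Theorem 3.3.* Both $\check R_\lambda(s,t)$ and $\theta(k_s,k_t)$ are polynomials of fixed degree on each product of cells. It therefore suffices to compare them at $O(g^{-2})$ points.

The estimator does not depend on the orthonormal basis of $\mathcal V$. Choose one that diagonalizes $\theta$, and put $\gamma_j=\theta(\phi_j,\phi_j)$. Identify $v_t$ with its coordinates and let $z_t=\widehat r_t-(\widehat\Gamma+\lambda I)v_t$. The normal equations for $v_t$ show that $z_t$ has coordinates $(\widehat\theta_2-\theta)(\phi_j,d_t)$. Expanding (2.2),
$$\check R_\lambda(s,t)=\widehat\theta_2(v_s,k_t)+\widehat\theta_2(d_s,v_t)-\lambda\langle v_s,v_t\rangle+z_s^T(\widehat\Gamma+\lambda I)^{-1}z_t.$$
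With $\theta$ in place of $\widehat\theta_2$, the first three terms equal
$$\theta(k_s,k_t)-\theta(d_s,d_t)-\lambda\langle v_s,v_t\rangle=\theta(k_s,k_t)+O(\bar\Lambda).$$

By Lemma 4, $\nu^2(k_t)$ and $\nu^2(d_t)$ are at most $C/(mg)$, and $\nu^2(v_t)\le C\{1+\bar\Lambda/(m\lambda)\}$. By (4.10), the replacement of $\widehat\theta_2$ by $\theta$ costs at most
$$C\Big\{\Big(1+\frac{\bar\Lambda}{m\lambda}\Big)\frac{\log n}{nmg}\Big\}^{1/2}\le C\{g^\beta+h^\beta(\bar\Lambda/\lambda)^{1/2}\}\le C(g^\beta+\bar\Lambda).$$
Finally, (4.10), (4.11) and Lemma 4 give
$$z_t^T(\widehat\Gamma+\lambda I)^{-1}z_t\le C\sum_{j\le J}\frac{\gamma_j+1/m}{\gamma_j+\lambda}\cdot\frac{\log n}{nmg}\le CJ\Big(g^{2\beta}+\frac{h^{2\beta}}\lambda\Big)\le C\Lambda.$$
The Cauchy–Schwarz inequality extends this to $s\ne t$. With (4.9), this proves (a).

For (b), the argument for (4.9) gives $\theta(k'_s,k'_t)=R(s,t)+O(g'^\beta)$. Since $mg'\le C$, we have $\nu^2(k'_t)\le C/(mg')$. So (4.10) bounds the stochastic error by $C(\log n/N)^{1/2}/g'\asymp g'^\beta$. ∎

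### 4.3. Proof of Theorem 3.4

The class $\mathcal M$ shrinks as $a$ grows, so in (a) we may assume $a>\beta+1$. Let $\ell$, $\Delta$ and $M$ be powers of two, with
$$\log n\le\ell<2\log n,\qquad \Delta\le N^{-1/(2\beta+1)}<2\Delta.$$
For part (a), take $\epsilon=(\log n/N)^{\beta/(2\beta+2)}$ and $M\asymp n^\delta$. For part (b), take $\epsilon=N^{-\kappa}(\log n)^{-4}$ and $M=4$. In this subsection put
$$\tau=\Delta^\beta,\qquad g=\epsilon^{1/\beta},\qquad w=1/(2M^2\ell).$$
If $\delta=\delta(a,\beta)>0$ is small, a comparison of exponents gives, for large $n$,
$$\Delta\le g\le w,\qquad M\epsilon g\le\tau,\qquad M^3\ell^4\epsilon\le C\tau^{1-1/a},\qquad N\epsilon^2g^2\le C\log M.\tag{4.13}$$
Also $m^2\le N^{1/(\beta+1)}$ and $\epsilon^2\le N^{-\beta/(\beta+1)}\log n$. Since $\beta\ge2$,
$$m\epsilon\to0,\qquad m^2\epsilon^2N\tau^2\le N^{-2/15}\log n\to0.\tag{4.14}$$

We now construct the models. Divide $[1/M,2/M]$ into $M$ equal *blocks*. In each block choose $\ell+2$ disjoint intervals of length $w$, called *layers* and numbered $0,\dots,\ell+1$. The layers contain *cells* as follows.

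- Layers $0$ and $\ell+1$ each contain one cell of length $g$. These are the *end cells*.
- Layers $1$ and $\ell$ each form a single cell.
- Layers $2,\dots,\ell-1$ are divided into cells of length $\Delta$. These are the *inner cells*.

Fix a smooth $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1=\varphi(1/2)$ and $\int\varphi^2\ge1/2$. Let $\varphi_v$ be its affine copy on the cell $v$. Give the cells independent uniform signs $\varsigma_v$, and let $q_l$ be the sum of $\varsigma_v\varphi_v$ over layer $l$.

Let $\eta=(\eta_1,\dots,\eta_\ell)\sim N(0,\Sigma)$, where
$$x^T\Sigma x=x_1^2+x_\ell^2+(\ell-1)\sum_{l<\ell}(x_{l+1}-x_l)^2.$$
Direct substitution shows that
$$(\Sigma^{-1})_{1l}=\frac13\Big(2-\frac{l-1}{\ell-1}\Big),$$
and the last row of $\Sigma^{-1}$ is the first row reversed. Put $\eta_0=(\Sigma^{-1}\eta)_1$ and $\eta_{\ell+1}=(\Sigma^{-1}\eta)_\ell$. For $1\le l\le\ell$,
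$$\operatorname{cov}(\eta_0,\eta_l)=1(l=1),\qquad \operatorname{cov}(\eta_{\ell+1},\eta_l)=1(l=\ell),\qquad \operatorname{cov}(\eta_0,\eta_{\ell+1})=\tfrac13.$$
For a small constant $c_0>0$, define on each block, independently across blocks,
$$X=(c_0\epsilon)^{1/2}(\eta_0q_0+\eta_{\ell+1}q_{\ell+1})+(c_0\tau/\ell)^{1/2}\sum_{l=1}^\ell\eta_lq_l.\tag{4.15}$$
The signs are parameters shared by all curves, whereas $\eta$ is drawn anew for each curve.

The covariance of (4.15) vanishes unless $s$ and $t$ lie in equal or cyclically adjacent layers of one block. Its absolute value is at most $2c_0\epsilon$ everywhere, and at most $2c_0\tau$ if $s$ or $t$ is in an inner cell. Let $s_b$ and $t_b$ be the midpoints of the end cells of block $b$, and let $B_b$ be the product of their signs. Then
$$R(s_b,t_b)=c_0\epsilon B_b/3.\tag{4.16}$$

**Lemma 5.** *If $c_0$ is small, one can add to (4.15) an independent Gaussian process supported on $[1/2,1]$, with law not depending on the signs, so that the resulting model belongs to $\mathcal M$ for all signs.*

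*Proof.* On a product of cells $v\times v'$, the covariance of (4.15) is a multiple of $\varphi_v\otimes\varphi_{v'}$ with coefficient at most $2c_0\min(|v|,|v'|)^\beta$ in absolute value. So its Hölder norm is at most $Cc_0$. By (4.13), its trace is at most $4c_0\tau$. It has $r=M\ell$ positive eigenvalues $\omega_1,\dots,\omega_r$. They do not depend on the signs, since changing signs is a unitary transformation.

On one block write $X=\sum_{l=1}^\ell\eta_le_l$. The entries of the first and last rows of $\Sigma^{-1}$ lie in $[0,1]$, so
$$\Big\|\sum_lx_le_l\Big\|^2\ge\frac{c_0\tau w}{2\ell}|x|^2,\qquad \Big\|\sum_lx_le_l\Big\|_\infty^2\le c_0\epsilon\ell|x|^2.$$
The eigenfunctions, chosen block by block, therefore satisfy $\psi_j^2\le D$ for a power of two $D\asymp M^2\ell^3\epsilon/\tau$. Put $Q=rD$. By (4.13),
$$\omega_1\le4c_0\tau\le Cc_0Q^{-a}.$$

Take a compactly supported orthonormal wavelet with more than $\beta$ derivatives [Daubechies (1992)]. At a resolution that is a fixed multiple of $Q$, choose $Q$ wavelets $u_{ik}$, $i\le r$, $k\le D$, with disjoint supports in $[1/2,1]$. They satisfy $u_{ik}^2\le C_\beta Q$. For a Hadamard matrix $(\mathsf h_{ji})$ of order $r$, put $\rho_{jk}=r^{-1/2}\sum_i\mathsf h_{ji}u_{ik}$. These functions are orthonormal, and $\rho_{jk}^2\le C_\beta D$. Add the process with covariance
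$$\sum_{j=1}^r\omega_j\sum_{k=2}^D\rho_{jk}\otimes\rho_{jk}.$$
This kernel is a combination of the disjointly supported $u_{ik}\otimes u_{i'k}$, with coefficients at most $\omega_1$ in absolute value. Its Hölder norm is at most $C\omega_1Q^{\beta+1}\le Cc_0Q^{\beta+1-a}$.

The sum has $Q$ positive eigenvalues, each at most $Cc_0Q^{-a}$. For each $j$, the eigenfunctions $\psi_j,\rho_{j2},\dots,\rho_{jD}$ share the eigenvalue $\omega_j$, have disjoint supports, and have squares at most $C_\beta D$. Rotating them by a normalized Hadamard matrix of order $D$ gives eigenfunctions bounded by $C_\beta^{1/2}$. Thus (C3) and (C6) hold. Conditions (C1) and (C5) hold with $f=1$ and $U\sim N(0,1)$. ∎

The next lemma compares one curve with a simpler observation.

**Lemma 6.** *Let $B,\xi_1,\dots,\xi_k$ be random signs with any joint law. Let $F$ be a nonnegative definite $k\times k$ matrix with $\alpha=\sum_{j\ne l}F_{jl}^2\le1/4$. Given the signs, let $Y\sim N\big(0,I+(\xi_j\xi_lF_{jl})\big)$. Let $O$ be an observation that selects at most one pair $j<l$, with probability $2F_{jl}^2$ and independently of the signs, and reports that pair and $\xi_j\xi_l$. Then*
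$$\mathbb E\operatorname{var}(B\mid Y)\ge\mathbb E\operatorname{var}(B\mid O)-C\alpha^2.$$

*Proof.* The variances of the coordinates of $Y$ do not depend on the signs. After rescaling, the covariance is $I+A$, where $A$ has zero diagonal and $A_{jl}=\xi_j\xi_lF'_{jl}$ with $|F'_{jl}|\le|F_{jl}|$. Let $p_\xi$ be the density with respect to $\mathbb P_0=N(0,I)$. Projecting orthogonally on the span of $1$ and the products $y_jy_l$, $j<l$, write
$$p_\xi(y)=1+\sum_{j<l}A_{jl}y_jy_l+\varrho_\xi(y).$$
Since
$$\mathbb E_0p_\xi^2=\det(I-A^2)^{-1/2}=1+\sum_{j<l}A_{jl}^2+O(\alpha^2),$$
we have $\mathbb E_0\varrho_\xi^2\le C\alpha^2$.

Let $\bar p$ be the average of $p_\xi$ over the signs. Its quadratic part has variance at most $\alpha$ under $\mathbb P_0$, and hence fourth moment at most $C\alpha^2$. Its remainder has second moment at most $C\alpha^2$. By Markov's inequality, $\mathbb P_0(\bar p<1/2)\le C\alpha^2$.

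With covariances taken over the signs,
$$\operatorname{var}\mathbb E(B\mid Y)=\mathbb E_0\big[\operatorname{cov}^2\{B,p_\xi(y)\}/\bar p(y)\big].$$
The integrand is at most $4\bar p$, so the set $\{\bar p<1/2\}$ contributes at most $C\alpha^2$. On its complement we use $1/\bar p\le2$ and then orthogonality. This gives
$$\operatorname{var}\mathbb E(B\mid Y)\le2\sum_{j<l}F_{jl}^2\operatorname{cov}^2(B,\xi_j\xi_l)+C\alpha^2.$$
Since $\operatorname{cov}^2(B,\xi_j\xi_l)\le\operatorname{var}\mathbb E(B\mid\xi_j\xi_l)$, the first term on the right is at most $\operatorname{var}\mathbb E(B\mid O)$. Subtract both sides from $\operatorname{var}B$. ∎

*Proof of Theorem 3.4.* Condition on the collection $\mathbf T$ of all observation times. The signs and data of different blocks are then independent, and the remaining observations carry no information about the signs. Let $e_b$ be the Bayes error for $B_b$. Any procedure recovers all the $B_b$ with probability at most
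$$\prod_b(1-e_b)\le\exp\Big(-\sum_be_b\Big).\tag{4.17}$$
Also $4e_b\ge\mathbb E\{\operatorname{var}(B_b\mid\text{data})\mid\mathbf T\}$.

Let $\alpha_{ib}$ be the sum of $R^2(T_{ij},T_{ik})$ over the pairs $j\ne k$ with both times in block $b$. By (4.14), $\alpha_{ib}\le4m^2\epsilon^2\to0$. Replace the curves one at a time by the observations $O$ of Lemma 6. At each step, apply the lemma to the conditional law of the signs given the other $n-1$ observations. The mean posterior variance of $B_b$ increases by at most $C\sum_i\alpha_{ib}^2$ in all. The trace bound in the proof of Lemma 5 and (4.14) give
$$\mathbb E\sum_{i,b}\alpha_{ib}^2\le4m^2\epsilon^2N\iint_{[0,1/2]^2}R^2\le Cm^2\epsilon^2N\tau^2\to0.\tag{4.18}$$

In the new experiment, join two cells by an edge if the product of their signs is reported. If the end cells of block $b$ are not connected, then $B_b$ remains uniform. Indeed, flipping every sign in the component of one end cell changes $B_b$ and preserves all reports.

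A connection must be either a direct edge or a path through all the layers. In the second case it contains a self-avoiding path of $\ell-3$ edges between inner cells. These edges come from distinct curves, since each curve reports at most once per block. Averaging over $\mathbf T$, one curve reports a given pair of inner cells with probability at most $8c_0^2m^2\Delta^2\tau^2$. The expected number of such paths in all blocks is therefore at most
$$\Delta^{-(\ell-2)}(8c_0^2N\Delta^2\tau^2)^{\ell-3}\le\Delta^{-1}(8c_0^2)^{\ell-3}\to0,\tag{4.19}$$
provided $8c_0^2\le1/e$.

Let $\pi_b$ be the sum over curves of the conditional probabilities of reporting the direct edge in block $b$. That edge is absent with conditional probability at least $e^{-2\pi_b}$. With $\bar\pi=M^{-1}\sum_b\pi_b$, (4.18), (4.19) and Jensen's inequality give
$$4\sum_be_b\ge Me^{-2\bar\pi}-o_P(1).$$
By (4.13), $\mathbb E\bar\pi\le2c_0^2N\epsilon^2g^2\le Cc_0^2\log M$. For small $c_0$, Markov's inequality shows that $Me^{-2\bar\pi}\ge1$ with probability at least $1/2$. By (4.17), every procedure misses some $B_b$ with probability at least
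$$\{1/2-o(1)\}(1-e^{-1/5}),$$
which exceeds $1/20$ for large $n$.

By (4.16), an estimator with uniform error below $c_0\epsilon/3$ recovers every $B_b$. This proves (3.4) and the first term of (3.5).

For the second term of (3.5), let $v$ be an interval of length $x=(nm)^{-1/(2\beta+1)}$ and let $\xi\sim N(0,1)$. Compare $X=c_0\xi$ with $X=c_0\xi(1+x^\beta\varphi_v)$. Both models are in $\mathcal M$, and their covariances are at uniform distance at least $c_0^2x^\beta$. Even if the $\xi_i$ are revealed, the Kullback–Leibler divergence is at most $c_0^2nmx^{2\beta+1}/2=c_0^2/2$. The two-point bound completes the proof of (b).

It remains to find the single model in (a). Choose $n_1<n_2<\cdots$ so that the corresponding powers of two $M_k$ and $Q_k$ are strictly increasing. Let $X$ be the sum of independent versions of the processes of Lemma 5, with independent signs.

The intervals $[1/M_k,2/M_k]$ have disjoint interiors, and wavelets of different resolutions are orthogonal. So the eigenpairs of the sum are those of its terms. Listed term by term, those of term $k$ occupy positions at most $2Q_k$. Also $\sum_kQ_k^{\beta+1-a}\le C$. Hence the model is in $\mathcal M$ for small $c_0$.

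The other terms vanish on the blocks of term $k$, so the preceding argument applies at $n=n_k$. The event in (3.4) therefore has probability at least $1/20$ for all large $k$, averaged over the signs. By Fatou's lemma it occurs infinitely often with averaged probability at least $1/20$. The same then holds for some fixed choice of the signs. ∎
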